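# A Short Proof That Choosing Mixed-Precision Floating-Point Assignments Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed-precision training stores each tensor in either a low-precision or a high-precision floating-point format. Lee, Sharma, and Aiken proved that finding the most accurate such assignment within a memory budget is NP-hard. Their reduction from knapsack encodes profits by rounded square roots, so it needs an error analysis and formats that depend on the instance. We give a shorter proof by reduction from vertex cover. Each vertex has one scalar weight, whose gradient underflows in low precision, and the trained model fits exactly the edges covered by the remaining weights. The analysis is a single exact gradient computation. It also shows that the problem stays NP-hard with fixed 8-bit and 16-bit formats and with tensors of polynomial size.

## 1 Introduction

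Narrow floating-point formats reduce the memory needed to train a neural network, but small gradients may round to zero in them (Micikevicius et al., 2018). One must therefore decide which tensors deserve a wider format. Lee et al. (2023) formalized this decision as the *memory-accuracy tradeoff problem* and proved that it is NP-hard.

Much of their proof is spent on carrying the numbers of a knapsack instance through floating-point arithmetic. An item of weight $w_i$ and profit $p_i$ becomes a parameter tensor with $w_i$ entries and an input close to $\sqrt{p_i/w_i}$. The proof then (i) chooses two formats and a loss scale that satisfy four instance-dependent conditions, (ii) computes the accuracy by cases on the precisions of three backward tensors per item (their Lemma A.1), and (iii) bounds the error caused by rounding the square roots (their Lemma A.2).

In this paper, we start from vertex cover, which has no weights or profits to encode. We also place the underflow at the last possible moment. Let $\delta$ be a number that both formats represent exactly, but whose square underflows in low precision. Our forward pass carries only $0$ and $\delta$, and our backward pass only $0$ and $-\delta$. A product $\delta^2$ first appears in the weight gradients, so these are the only tensors whose precision matters.

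This gives two contributions:

- We prove the theorem of Lee et al. with two fixed formats in place of (i), one formula in place of (ii), and no counterpart of (iii). The only outside result used is the NP-completeness of vertex cover in graphs of maximum degree three.
- The same proof yields *strong* NP-hardness, for formats used in practice, whether accuracy means negative loss or classification accuracy.

We review earlier work in §2, state the problem and the theorem in §3, and discuss limitations in §4. Appendix A contains the complete proof.

## 2 Related Work

**Hardness of precision assignment in training** was established by Lee et al. (2023, Theorem 3.2), and we know of no other proof of their theorem. We take several ideas from them: a linear model with one parameter tensor per item, a scaled loss, a single gradient step from zero, and underflow as the switch that decides which parameters are updated. Our changes are to confine the underflow to one scalar per item and to obtain hardness from overlaps between items instead of their sizes.

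**Other precision allocation problems** have also been studied. Constantinides and Woeginger (2002) prove NP-hardness of wordlength assignment in signal processing. Fang et al. (2026) reduce knapsack to bitwidth allocation for early-exit inference, and Sao et al. (2026) prove hardness of choosing rounding directions in a matrix product. Pan et al. (2026) choose training formats through a knapsack-type integer program over per-layer estimates of quality loss. These works optimize an inference objective or an error estimate. In our problem the objective is the outcome of training, so a reduction has to produce it by rounded backpropagation.

**Reductions from covering to learning** are classical. They underlie hardness results for short conjunctions (Haussler, 1988), sparse solutions of linear systems (Amaldi and Kann, 1998), and training a single ReLU (Manurangsi and Reichman, 2018). Our encoding of edges as examples and vertices as features is this standard device. Here the limit on the number of usable features comes from the memory budget.

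## 3 Problem

We recall the training model (§3.1) and the problem (§3.2) of Lee et al. (2023), and then state the theorem (§3.3).

### 3.1 Background: Training with Rounded Tensors

Write $[n]=\{1,\dots,n\}$. A *model network* $\mathcal M=(f_1,\dots,f_n)$ and a *loss network* $\mathcal L=(f_{n+1},\dots,f_m)$ form a chain of tensor operators. On an input-output pair $(x,y)$, the chain computes $v_1=x$ and $v_{i+1}=f_i(v_i,u_i)$, ending in the loss $v_{m+1}$. For $i\le n$, the argument $u_i$ is a parameter tensor $\theta_i$, which is empty if $f_i$ has no parameters. For $i>n$, it is $y$. Let $\mathsf{TS}$ consist of all $v_i$ and $\theta_j$ together with their gradients $dv_i$ and $d\theta_j$.

**Formats.** The format $\mathsf{fp}(\mathsf e,\mathsf m,\mathsf b)$ has a sign bit, $\mathsf e$ exponent bits, $\mathsf m$ mantissa bits, and extra exponent bias $\mathsf b$. Its least positive normal number is $2^{2-2^{\mathsf e-1}-\mathsf b}$, and its least positive number is $2^{-\mathsf m}$ times that. We write $\mathsf{fp}32=\mathsf{fp}(8,23,0)$, and $\mathrm{rnd}_F$ for entrywise rounding to the nearest number in the format $F$.

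**Training.** A *precision assignment* $\pi$ gives a format to every tensor in $\mathsf{TS}$. Backpropagation under $\pi$ starts from $\hat v_1=\mathrm{rnd}_{\pi(v_1)}(x)$ and $\widehat{dv}_{m+1}=\mathrm{rnd}_{\pi(dv_{m+1})}(1)$. For $i\in[m]$ and $j\in[n]$, it computes

$$
\begin{aligned}
\hat v_{i+1}&=\mathrm{rnd}_{\pi(v_{i+1})}\big(f_i(\hat v_i,\hat u_i)\big), &
\hat\theta_j&=\mathrm{rnd}_{\pi(\theta_j)}(\theta_j),\\
\widehat{dv}_i&=\mathrm{rnd}_{\pi(dv_i)}\big(df_{i,1}(\widehat{dv}_{i+1},\hat v_i,\hat u_i)\big), &
\widehat{d\theta}_j&=\mathrm{rnd}_{\pi(d\theta_j)}\big(df_{j,2}(\widehat{dv}_{j+1},\hat v_j,\hat\theta_j)\big).
\end{aligned}
\tag{1}
$$

Here $\hat u_i$ is $\hat\theta_i$ for $i\le n$ and $y$ for $i>n$. The backward operators $df_{i,1}$ and $df_{i,2}$ apply the chain rule to the two arguments of $f_i$, and nothing is rounded inside an operator. A gradient step with learning rate $\eta$ updates the master weights by $\theta_j\leftarrow\mathrm{rnd}_{\mathsf{fp}32}(\theta_j-\eta\,\widehat{d\theta}_j)$.

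### 3.2 Memory-Accuracy Tradeoff Problem

A *precision-candidate assignment* $\mathcal C$ offers each tensor $t$ two formats, $\mathcal C(t,\mathsf{lo})$ and $\mathcal C(t,\mathsf{hi})$. The low formats share one bitwidth, and the high formats share a larger one. Let $\Pi(\mathcal C)$ be the set of assignments that pick one of the two for each tensor. With $\mathrm{size}$ counting entries, the *low-precision ratio* of $\pi$ is

$$
\mathrm{ratio}_{\mathsf{lo}}(\pi)=\frac{\mathrm{size}(\{t\in\mathsf{TS}:\pi(t)=\mathcal C(t,\mathsf{lo})\})}{\mathrm{size}(\mathsf{TS})}.
$$

**Problem 3.1** (Memory-accuracy tradeoff). The input consists of training data, networks $\mathcal M$ and $\mathcal L$, a precision-candidate assignment $\mathcal C$, and $r\in[0,1]$. Call $\pi\in\Pi(\mathcal C)$ *feasible* if $\mathrm{ratio}_{\mathsf{lo}}(\pi)\ge r$. The task is to output a feasible $\pi$ for which the accuracy $\mathrm{acc}(\pi)$ of the model trained under $\pi$ is largest. ∎

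For their hardness result, Lee et al. train for one step from zero weights on one input-output pair. They take $\mathrm{acc}(\pi)$ to be the *negative loss* of the resulting weights on that pair, evaluated without rounding. We use the same conventions. Our proof also covers *classification accuracy*, the fraction of examples whose output score $s$ and label $y\in\{-1,1\}$ satisfy $ys>0$.

### 3.3 NP-Hardness of the Problem

The first sentence below is the theorem of Lee et al. The second is what the new proof adds.

**Theorem 3.2.** *Problem 3.1 is NP-hard. This holds for both notions of accuracy, even if tensor sizes are written in unary and every tensor has the candidates $\mathsf{fp}(5,2,0)$ and $\mathsf{fp}(6,9,0)$.*

*Proof sketch.* Given a graph and a number $k$, we train a linear classifier with one scalar weight per vertex and one example per edge. We scale the data and the loss so that a weight leaves zero only if its gradient is kept in high precision. After one step, an edge is fitted exactly when one of its endpoints has a high-precision gradient. We choose $r$ to allow $k$ high-precision entries in total. All examples can then be fitted if and only if $k$ vertices cover all edges. Appendix A gives the details. ∎

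The clause on unary sizes says that the problem is strongly NP-hard. The earlier reduction does not give this, since knapsack is solvable in time polynomial in its input length and $\sum_i w_i$, and that sum is the number of parameters in the constructed model. Theorem 3.2 excludes even an algorithm that is polynomial in the number of tensor entries, unless P = NP.

## 4 Limitations and Future Work

Like the original proof, ours is a worst-case argument about one gradient step on a linear model, with accuracy measured on the training data. It does not show that good assignments are hard to find for the networks used in practice. It also relies on the freedom to store weight gradients in low precision. Problem 3.1 grants this freedom, although the experiments of Lee et al. keep those tensors in high precision. Finally, Lee et al. conjecture that the general problem is harder than NP-hardness alone shows (their Remark A.3), and we leave this open.

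## A Problem: Deferred Proof

**Theorem 3.2.** *Problem 3.1 is NP-hard. This holds for both notions of accuracy, even if tensor sizes are written in unary and every tensor has the candidates $\mathsf{fp}(5,2,0)$ and $\mathsf{fp}(6,9,0)$.*

*Proof.* The following problem is NP-complete (Garey et al., 1976): given a graph $G=([q],E)$ of maximum degree at most $3$ and an integer $0\le k\le q$, decide whether $G$ has a *vertex cover* (a set of vertices meeting every edge) of size at most $k$. Assume $E\neq\emptyset$, put $\delta=2^{-10}$, and build the following instance.

- **Training setup.** All weights start at $0$, and we take one step with $\eta=1$.

- **Training data.** There is one pair $(x,y)$, whose rows form a batch with one example per edge. The matrix $x\in\mathbb R^{E\times[q]}$ has $x_{e,i}=\delta$ if $i\in e$ and $x_{e,i}=0$ otherwise. Every label $y_e$ is $1$.

- **Model and loss networks.** For $i\in[q]$, the operator $f_i$ multiplies column $i$ by a scalar weight $\theta_i$ and copies the other columns. The operator $f_{q+1}$ sums each row. Thus $\mathcal M$ is the linear classifier with scores $s_e=\sum_i x_{e,i}\theta_i$. The loss network is a scaled hinge loss,
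$$f_{q+2}(s,y)=\delta\sum_{e\in E}\max\{0,\ \delta^3-y_es_e\}.$$

- **Precision-candidate assignment.** Every tensor has low format $\mathsf{fp}(5,2,0)$ and high format $\mathsf{fp}(6,9,0)$. We use two facts about them.

  **(F1)** Both formats contain $0$, $1$, and $\pm\delta$.

  **(F2)** For $j\in\{0,1,2,3\}$, the numbers $\pm j\delta^2$ belong to the high format and to $\mathsf{fp}32$. They round to $0$ in the low format, because $3\cdot2^{-20}$ is less than half of its least positive number $2^{-16}$.

- **Low-precision ratio.** Set $r=1-k/\mathrm{size}(\mathsf{TS})$. An assignment is then feasible exactly when its high-precision tensors have at most $k$ entries in total.

Since $q\le\mathrm{size}(\mathsf{TS})=O(q^3)$, we have $r\in[0,1]$, and the instance can be written out entry by entry in polynomial time. For any $\pi\in\Pi(\mathcal C)$, let

$$S_\pi=\{i\in[q]:\pi(d\theta_i)\text{ is the high format}\},$$

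and let $U_\pi$ be the number of edges that do not meet $S_\pi$.

**Claim.** The model trained under $\pi$ has loss $\delta^4U_\pi$ and classification accuracy $1-U_\pi/|E|$.

**Proof of Claim.** We follow Eq. (1). The weights are $0$, so for $i\in[q]$, both $f_i$ and its backward operator $df_{i,1}$ set column $i$ to zero and copy the other columns. By (F1), $\hat v_i$ is therefore $x$ with the columns before $i$ set to zero, and all scores are $0$.

At $s=0$, the loss has derivative $-\delta$ in each score. By (F1) again, every entry of $\widehat{dv}_{q+2}$ and $\widehat{dv}_{q+1}$ is $-\delta$, and $\widehat{dv}_{i+1}$ is $\widehat{dv}_{q+1}$ with the columns after $i$ set to zero. (The rounded loss value is never read in Eq. (1).)

The gradient of $\theta_i$ is the inner product of the $i$-th columns of $\widehat{dv}_{i+1}$ and $\hat v_i$, so

$$
\widehat{d\theta}_i=\mathrm{rnd}_{\pi(d\theta_i)}\Big(-\delta\sum_{e\in E}x_{e,i}\Big)=\mathrm{rnd}_{\pi(d\theta_i)}\big(-\delta^2\deg(i)\big).
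$$

By (F2), the updated weight $\theta_i$ is $\delta^2\deg(i)$ if $i\in S_\pi$ and $0$ otherwise. The trained scores are thus

$$
s_e=\delta^3\sum_{i\in e\cap S_\pi}\deg(i).
$$

An edge that meets $S_\pi$ has $s_e\ge\delta^3$, so it is classified correctly and adds nothing to the loss. Any other edge has $s_e=0$, so it is misclassified and adds $\delta^4$. This proves the claim.

By the claim, under either notion of accuracy, an optimal assignment $\pi^*$ minimizes $U_\pi$ over all feasible $\pi$. Suppose $G$ has a vertex cover $S$ with $|S|\le k$. Giving high precision to just the scalars $d\theta_i$ with $i\in S$ is feasible and leaves no edge uncovered, so $U_{\pi^*}=0$. Conversely, if $U_{\pi^*}=0$, then $S_{\pi^*}$ is a vertex cover, and $|S_{\pi^*}|\le k$ by feasibility. Hence we decide the vertex cover instance by solving Problem 3.1 once and checking whether $S_{\pi^*}$ meets every edge. ∎

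**Remark A.1.** The same proof covers the following variations.

- **Formats.** The experiments of Lee et al. use the formats of Sun et al. (2019). These differ from ours only in using $\mathsf{fp}(4,3,4)$ as the low format of forward tensors. That format contains $0$ and $\delta$, which is all that the forward pass needs.

- **Learning rate.** For $\eta=2^{-l}$ with an integer $l\ge0$, replace the margin $\delta^3$ by $\eta\delta^3$. The master format must then contain $j\eta\delta^2$ for $j\in\{1,2,3\}$, which $\mathsf{fp}32$ does when $l\le129$. If master weights are kept in the high format, as in the original proof, the high format $\mathsf{fp}(6,9+l,0)$ works for every $l$.

- **Network layout.** The $q$ multiplications may be placed side by side between a split and a sum, as in the original proof. The $i$-th multiplication still receives column $i$ of $x$ in the forward pass and the constant vector $-\delta$ in the backward pass, so $\widehat{d\theta}_i$ is unchanged. ∎
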